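# Tight Lower Bounds for Parallel Algorithms with Threshold Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selective version of FLEXA, the parallel algorithm of Facchinei, Scutari and Sagratella, updates the variables whose distance from their best response is at least a fraction $\sigma$ of the largest one. With $N$ variables, a standard argument bounds the resulting loss in iteration complexity by a factor $1+\sigma^2(N-1)$. We prove that this factor is attained, up to constants. Let $\sigma$ be bounded away from one and $\sigma^2N$ large. If the condition number may be as large as $\sigma^2N$, a single strongly convex quadratic exhibits the full loss from an open set of starting points, for every sequence of step-sizes at most $2/L$, where $L$ is a Lipschitz constant of the gradient. The same loss occurs for Gauss-Jacobi updates, for LASSO problems, and in the computation of stationary points. For the constant step-size $1/L$, any condition number of at least four suffices. Finally, for each fixed $\sigma\in(0,1)$ and small enough accuracy, the rule with its best constant step-size can be $\Omega(N)$ times slower than both the fully parallel method and the method that updates one variable per iteration.

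## I. Introduction

Many estimation and learning problems have the form
$$\min_{x\in X}\ V(x)\triangleq F(x)+G(x),\tag{1}$$
where $F$ is smooth and $G$ is convex and separable over $N$ blocks of variables. Facchinei, Scutari and Sagratella [1] introduced a parallel framework for (1), called FLEXA. At each iteration, every block computes a best response to a convex model of $V$, and a selected set of blocks moves towards it. They prove convergence to stationary solutions, without a rate.

Their implementation selects the blocks whose distance from the best response is at least $\sigma$ times the largest such distance. The value $\sigma=0$ gives a fully parallel (Jacobi) method. The value $\sigma=1$ gives, ties aside, a sequential greedy (Gauss-Southwell) method. The intermediate value $\sigma=0.5$ performs best in the LASSO tests of [1], and that paper leaves a theoretical study of the parallel speed-up open.

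The descent estimate in [1] loses a factor of order $N^2$ because of selection. For the threshold rule, this is easily reduced to
$$N_\sigma\triangleq 1+\sigma^2(N-1).$$
One might hope to remove the dimension altogether. For the bound to be attained, a few variables must exceed the threshold while most others stay at a comparable level just below it, and this must happen at most iterations. Such a configuration seems unable to last, since reducing the largest errors lowers the threshold and lets the other variables in. This intuition is correct for separable quadratics.

In this paper we show that it fails in general. We construct a strongly convex quadratic on which the threshold oscillates forever, however small the step-sizes. Almost all variables are selected during short bursts and blocked during the long periods in between. For $\sigma$ bounded away from one, $\sigma^2N$ large and condition number at least $\sigma^2N$, the example has the following properties:

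i) it attains the factor $N_\sigma$ up to a constant, and in the long run only $O(\sigma^{-2})$ variables are updated per iteration on average;

ii) it works for all step-size sequences bounded by $2/L$, including diminishing and adaptive ones;

iii) it works for an open set of starting points and tolerates small relative errors;

iv) it applies to the Gauss-Jacobi scheme with selection of [1], for any number of processors.

A further consequence is that the threshold rule does not interpolate between its endpoints. On one quadratic, the Jacobi and Gauss-Southwell methods both need $O(N)$ iterations per digit. Any fixed $\sigma\in(0,1)$ admits such a quadratic on which, at high accuracy, the threshold rule needs $\Omega(N^2)$ iterations per digit for every constant step-size.

Section II fixes the setting and Section III states the results. Section IV describes the main example and some consequences. Section V compares the results with the literature, and Section VI concludes. The proofs are in the Appendix.

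## II. Problem Definition

In (1), let $X=X_1\times\dots\times X_N$ and $G(x)=\sum_i g_i(x_i)$.

**Assumptions.** We work in the setting of [1]:

- (A1) each $X_i$ is nonempty, closed and convex, and $g_i$ is convex and continuous on it;
- (A2) $F$ is $C^1$ near $X$, and $\nabla F$ is $L$-Lipschitz on $X$;
- (A3) $V$ is coercive.

Optimal values are denoted by $V^\star$ and $F^\star$. Our lower bounds use only the following instances, both with scalar blocks and $X=\mathbb R^N$.

- *Smooth problems:* $G=0$ and $F$ is convex. Except in Theorem 4, $F$ is a strongly convex quadratic.
- *LASSO problems:* $F(x)=\|Ax-f\|^2$ and $G(x)=c\|x\|_1$, with $c>0$.

We measure cost in iterations, that is, in synchronized parallel rounds.

## III. Main Results

We first state the method and the upper bound whose sharpness is in question.

**Best responses:** For a proximal weight $\tau>0$, let
$$\hat x_i(x)\triangleq\operatorname*{argmin}_{\xi\in X_i}\Big\{\nabla_iF(x)^T(\xi-x_i)+\tfrac{\tau}{2}\|\xi-x_i\|^2+g_i(\xi)\Big\},\tag{2}$$
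and let $E_i(x)\triangleq\|\hat x_i(x)-x_i\|$. The *exact* best response is obtained by replacing the linear term in (2) with $F(\xi,x_{-i})$.

---

**Algorithm 1: FLEXA with threshold selection [1]**

**Data:** $\sigma\in[0,1]$, $\tau$, $\{\gamma^k\}\subset(0,1]$, $x^0\in X$. For $k=0,1,\dots$:

(S.1) Let $S^k=\{i:\ E_i(x^k)\ge\sigma\max_jE_j(x^k)\}$.

(S.2) For $i\in S^k$, let $x_i^{k+1}=x_i^k+\gamma^k(\hat x_i(x^k)-x_i^k)$.

(S.3) For $i\notin S^k$, let $x_i^{k+1}=x_i^k$.

---

**Step-size and time:** We call $h_k\triangleq\gamma^k/\tau$ the step-size and $t_k\triangleq\sum_{l<k}h_l$ the elapsed time. On smooth problems, Algorithm 1 reads
$$S^k=\{i:|\nabla_iF(x^k)|\ge\sigma\|\nabla F(x^k)\|_\infty\},\qquad x_i^{k+1}=x_i^k-h_k\nabla_iF(x^k)\quad(i\in S^k).\tag{3}$$
If $F$ is quadratic and all diagonal entries of its Hessian equal $\omega$, exact best responses also give (3), with $h_k=\gamma^k/(\tau+\omega)$. Theorems 2 and 3 below therefore cover both approximants.

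**The upper bound:** Let $R(x)\triangleq\tau\|\hat x(x)-x\|$, which equals $\|\nabla F(x)\|$ on smooth problems. The next estimate follows by a standard argument.

**Proposition 1.** *Assume A1–A3, use the best responses (2), and let $h_k\le1/L$ for all $k$.*

*(a) If $V(x^0)-V^\star\le\Delta$ with $\Delta>0$, and $t_k\ge2N_\sigma\Delta/\varepsilon^2$, then $R(x^l)\le\varepsilon$ for some $l<k$.*

*(b) On a smooth $\mu$-strongly convex problem, $F(x^k)-F^\star\le e^{-\mu t_k/N_\sigma}(F(x^0)-F^\star)$.*

*Proof.* See Appendix B. ∎

**The lower bounds:** Our main result shows that the factor $N_\sigma$ in (b) cannot be improved by any choice of step-sizes up to $2/L$.

**Theorem 2.** *For every $\bar\sigma\in(0,1)$ there is a constant $C$ with the following property. Let $0<\sigma\le\bar\sigma$ and $L/\mu\ge\sigma^2N\ge C$. Then there are a quadratic $F$ on $\mathbb R^N$, whose Hessian has constant diagonal and spectrum in $[\mu,L]$, and a nonempty open set $\mathcal U$, such that for every $x^0\in\mathcal U$, every sequence $\{h_k\}\subset(0,2/L]$ and every $k$, iteration (3) satisfies*
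$$F(x^k)-F^\star\ \ge\ \tfrac12\exp\Big(-\frac{C\mu t_k}{\sigma^2N}\Big)\,(F(x^0)-F^\star),\tag{4}$$
$$\sum_{l<k}h_l|S^l|\ \le\ C\Big(\frac{t_k}{\sigma^2}+\frac NL\Big).\tag{5}$$

*Proof.* See Appendix C. ∎

Neither $F$ nor $\mathcal U$ depends on the step-sizes, so these may be chosen with full knowledge of the problem and the starting point. By (5), the long-run average number of updated variables, weighted by step-size, is bounded independently of $N$.

The next theorem compares three methods on the same problem and puts no upper limit on the step-size.

**Theorem 3.** *For every $\sigma\in(0,1)$ there is a constant $C$ such that, for all $N\ge C$, some quadratic $F$ on $\mathbb R^N$, whose Hessian has unit diagonal and smallest eigenvalue at least $1/C$, has the following properties for every $\varepsilon\in(0,N^{-2}]$.*

*(a) From any starting point, the Jacobi method with step-size $1/N$ and the single-variable Gauss-Southwell method with step-size $1$ both achieve $F(x^k)-F^\star\le\varepsilon(F(x^0)-F^\star)$ within $CN\log(1/\varepsilon)$ iterations.*

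*(b) There is a starting point from which iteration (3), with any constant step-size $h>0$, needs at least $N^2\log(1/\varepsilon)/C$ iterations to do so.*

*Proof.* See Appendix D. ∎

Proposition 1 with $h=1/N$ shows that the order $N^2$ is exact.

We now turn to stationarity, the criterion relevant to nonconvex problems. Here no relation between the dimension and the accuracy is needed, and a convex function already gives the worst case.

**Theorem 4.** *For every $\bar\sigma\in(0,1)$ there is a constant $C$ with the following property. Let $0<\sigma\le\bar\sigma$, $\sigma^2N\ge C$ and $L\Delta/\varepsilon^2\ge C$. Then there are a convex coercive $F$ on $\mathbb R^N$ with $L$-Lipschitz gradient, and a point $x^0$ with $F(x^0)-F^\star\le\Delta$, such that for every $\{h_k\}\subset(0,2/L]$ iteration (3) satisfies*
$$\|\nabla F(x^k)\|>\varepsilon\quad\text{whenever}\quad t_k\le\frac{\sigma^2N\Delta}{C\varepsilon^2}.$$

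*Proof.* See Appendix E. ∎

If the step-size is fixed in advance at $1/L$, a second and simpler construction covers every dimension and threshold, and every condition number of at least four. It uses one particular starting point.

**Theorem 5.** *Let $\sigma\in[0,1]$, $N\ge1$ and $L/\mu\ge4$. There are a quadratic $F$ on $\mathbb R^N$ with spectrum in $[\mu,L]$, and a nonoptimal $x^0$, such that iteration (3) with $h_k\equiv1/L$ satisfies*
$$F(x^k)-F^\star\ge\exp\Big(-\frac{3200\,\mu k}{LN_\sigma}\Big)(F(x^0)-F^\star)\quad\text{for all }k.$$

*Proof.* See Appendix F. ∎

For this step-size, the worst-case complexity on smooth strongly convex problems is thus $\Theta(N_\sigma(L/\mu)\log(1/\varepsilon))$.

### A. Gauss-Jacobi algorithms

In the Gauss-Jacobi scheme with selection [1, Algorithm 3], each processor updates its share of $S^k$ sequentially and uses its own latest values. The following model contains that scheme and also allows relative errors. Let $S^k$ be given by (S.1) with scores $(1+\xi_i^k)|\nabla_iF(x^k)|$. Process $S^k$ in any order, setting
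$$x_i^{k+1}=x_i^k-h_k(1+\tilde\xi_i^k)\nabla_iF(x^{k,i}).\tag{6}$$
Here $x^{k,i}$ is obtained from $x^k$ by substituting the new values of any subset of the variables already processed, and $|\xi_i^k|,|\tilde\xi_i^k|\le\zeta$.

**Theorem 6.** *There is $\zeta>0$, depending only on $\bar\sigma$, such that Theorem 2 holds for iteration (6), with the same $F$ and $\mathcal U$.*

*Proof.* See Appendix C. ∎

## IV. Examples and Special Cases

**Example #1 – Separable quadratics.** If the Hessian is diagonal with entries in $[\mu,L]$ and $h_k=1/L$, every iteration of (3) multiplies $\|\nabla F\|_\infty$ by at most $\max\{\sigma,1-\mu/L\}$. For fixed $\sigma<1$, this rate does not depend on $N$. A hard instance must use coupling between variables to keep the threshold high.

**Example #2 – A quadratic with an oscillating threshold.** Let
$$\delta=(1-\bar\sigma)/100,\qquad\beta=\delta/K_0,\qquad\eta=\beta^3,\qquad\lambda=1+2\delta,$$
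where $K_0$ is a sufficiently large absolute constant. Assume $\sigma^2N\ge\eta^{-13}$, and set
$$\omega=\frac1{\eta^{12}\sigma^2N}\le\eta,\qquad 0\le\nu\le\eta^2\omega,$$
where $\nu$ is a free parameter in the stated range.

Split the first $N-1$ variables into groups $I_0,\dots,I_3$. The sizes are $m_j=\lceil\eta^{3j}N\rceil$ for $j=1,2,3$, and $I_0$ contains the remaining $m_0\ge N/2$ variables. Let $\bar x_j$ be the mean of group $j$, and let $(\lambda_0,\dots,\lambda_3)=(3,1,\lambda,1)$. Define
$$y_j=\lambda_j\bar x_j,\quad w_j=m_j/\lambda_j\quad(j\le3),\qquad y_4=\sigma\omega x_N,\quad w_4=\eta^{12}N=\frac1{\sigma^2\omega},$$
$$s=1-\nu y_0,\quad a=y_0-y_1,\quad p=y_1-y_2,\quad z=y_0-y_3,\quad r=z+4p,\quad b=\frac{p+\beta z}{\eta}-y_4.$$
The objective is
$$F(x)=\underbrace{w_0\Big(\frac\nu2y_0^2-y_0\Big)+\frac12\big(w_1a^2+w_2p^2+w_3r^2+w_4b^2\big)}_{\Phi}+\sum_{j=0}^3\frac{\omega_j}2\sum_{i\in I_j}(x_i-\bar x_j)^2.\tag{7}$$
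The numbers $\omega_j\in[\omega/2,2\omega]$ are chosen in Lemma 8 to make the diagonal of the Hessian constant.

Let $D=\max_j\max_{i,i'\in I_j}\omega_j|x_i-x_{i'}|$. The set $\mathcal U$ is defined by $s>0$ and
$$1<\frac as<1+\frac{3\delta}2,\quad 1+\frac\delta2<\frac ps<1+\frac{3\delta}2,\quad -3-8\delta<\frac zs<-3-\frac\delta4,\quad\frac{|b+p|}s<2\eta,\quad\frac Ds<\eta^2.\tag{8}$$
It is open, and it is nonempty because $y_0,a,p,z,b$ are independent linear forms of $(y_0,\dots,y_4)$.

Informally, the example works like a self-emptying siphon. The negative partial derivatives in the four groups are close to $s,a,p,r$, and that of $x_N$ is $b/\sigma$. So $|b|$ acts as the threshold. Updating $I_0$ fills $a$, updating $I_1$ pours $a$ into $p$, and updating $I_2$ drains $p$.

Nearly all of the optimality gap is stored in $s$, so progress requires updating $I_0$. But $b$ reacts with high gain to any change of $p$, and it relaxes slowly because it is controlled by a single variable. While $p$ rises or falls, the threshold therefore stays above $s$ and $I_0$ is blocked. Group $I_3$ prevents the system from settling into a steady flow.

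**Example #3 – LASSO problems.** The same behavior occurs in the setting tested in [1], with exact best responses and a zero starting point.

**Corollary 7.** *Under the hypotheses of Theorem 2, there is a LASSO problem in which the columns of $A$ have equal norms, $2A^TA$ has spectrum in $[\mu,L]$, and the following holds. Algorithm 1 with exact best responses, $x^0=0$ and any step-sizes $h_k\le2/L$ satisfies (5), and satisfies (4) with $V$ in place of $F$.*

*Proof.* See Appendix G. ∎

**On the choice of the step-size.** The rule $\gamma^k=\gamma^{k-1}(1-\theta\gamma^{k-1})$ of [1] gives $t_k\sim(\log k)/(\theta\tau)$. Suppose $\gamma^0/\tau\le1/L$ and let $\alpha=\mu/(\theta\tau)$. On the problem of Theorem 2, the Jacobi method has error at most $k^{-\alpha+o(1)}$, while the selective method has error at least $k^{-C\alpha/(\sigma^2N)-o(1)}$. With this rule, the factor $\sigma^2N$ is lost in the exponent.

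Theorem 3(b) does not extend to arbitrary adaptive step-sizes. On a convex quadratic with unit diagonal, the choice $h_k=1/|S^k|$ decreases $F$ by at least $\sigma^2\|\nabla F\|_\infty^2/2$, because the selected principal submatrix has norm at most $|S^k|$. This recovers the Gauss-Southwell bound up to a factor $\sigma^{-2}$, using steps that may far exceed $2/L$. Likewise, the heuristic of [1] that halves $\tau$ is covered by Theorem 2 only while $h_k\le2/L$.

**On the choice of the threshold.** The loss comes from comparing each $E_i$ with the maximum. If (S.1) is replaced with $E_i^2\ge\sigma^2N^{-1}\sum_jE_j^2$, where $\sigma<1$, the selected blocks carry at least a fraction $1-\sigma^2$ of $\sum_jE_j^2$. Proposition 1 then holds with $1/(1-\sigma^2)$ in place of $N_\sigma$. This rule is admissible in [1], and it is an instance of Dörfler's bulk criterion [13].

## V. Related Works

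**Threshold and greedy methods:** Iteration (3) is the threshold gradient descent of Friedman and Popescu [2], who used it with very small steps to generate regularization paths. The same selection is used by Tseng and Yun [3] for composite problems and by Blumensath and Davies [4] for sparse approximation. Rates for greedy coordinate and block methods are given in [3], [5]–[7], and the proof of Proposition 1 follows the pattern of those works.

The closest lower bound we know is that of Stich, Raj and Jaggi [8]. They give a quadratic on which steepest coordinate descent makes, at every iteration, no more progress than uniform sampling, up to a constant. Their method updates one variable at a time, so the factor $N$ is built in. With $\sigma<1$ the algorithm may update every variable, and the difficulty is to show that it almost never does. We are not aware of a published matching lower bound for this case.

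**Other worst-case constructions:** Sun and Ye [9] proved that cyclic coordinate descent can be $\Omega(N^2)$ times slower than its randomized version. The proof of Theorem 5 shares with theirs the idea of a slow mode that travels cyclically through the variables. Here the selection rule itself has to be made to generate the cycle.

The oracle bounds of Carmon et al. [10] apply to all first-order methods and hence cannot detect a loss due to selection. Recent lower bounds for step-size schedules of gradient descent, such as that of Ma and Chen [11], allow arbitrarily long steps but let the instance depend on the schedule. In Theorem 2 the steps are bounded, and one instance serves for all schedules. The linear-then-quadratic profile in the proof of Theorem 4 is the usual Huber-type device; see [12].

## VI. Conclusions

We determined, up to constants, the worst-case price of the selection rule used in FLEXA. It is a factor $1+\sigma^2(N-1)$ in the number of parallel iterations. Under the hypotheses of Theorem 2, neither diminishing step-sizes, exact best responses nor Gauss-Jacobi sweeps remove it. An intermediate threshold with a constant step-size can also be far slower than both extreme thresholds.

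The constants in Example #2 are very large, and we have not tried to optimize them. The results do not contradict the experiments in [1], but they show that a theoretical explanation of those experiments needs more than strong convexity or the LASSO structure. We have not determined the worst-case rate for vanishing step-sizes when $L/\mu$ is much smaller than $\sigma^2N$.

## Appendix

Throughout, $O(\cdot)$ hides absolute constants. Since $K_0$ is large, any $O(\beta)$ term is smaller than any fixed fraction of $\delta$ used below. We write $L_0=2\eta^{-4}$ and $d_i=-\nabla_iF$.

### A. Intermediate results

In this subsection $F$ is given by (7). The iterates follow (6) with $\zeta=\eta^3$ and $h_k\le2/L_0=\eta^4$, which includes (3). Note that $w_{j+1}/w_j=O(\eta^3)$ for $j=0,\dots,3$.

**Lemma 8.** *The $\omega_j\in[\omega/2,2\omega]$ can be chosen so that all diagonal entries of $H=\nabla^2F$ equal $\omega$. The spectrum of $H$ then lies in $[\nu/K,K]$, for an absolute constant $K$.*

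*Proof.* The diagonal entry for $x_N$ is $w_4\sigma^2\omega^2=\omega$. For $i\in I_j$, the contribution of $\Phi$ to $H_{ii}$ is
$$w_j^{-2}\,O(w_j+w_4/\eta^2)=O(1/m_j)=O(\eta^3\omega).$$
The last term of (7) contributes $\omega_j(1-1/m_j)$, so the required $\omega_j$ exists. The Hessian of $\Phi$ in $x$ is positive semidefinite with trace $O(1)$. Hence $\|H\|=O(1)$.

For the lower bound, let $\nu>0$. The vectors that are constant on each group form an invariant subspace of $H$. On its orthogonal complement the eigenvalues are $\omega_j\ge\nu$. On the subspace itself,
$$Q\triangleq x^THx=\nu w_0y_0^2+w_1a^2+w_2p^2+w_3r^2+w_4b^2,\qquad\|x\|^2=\sum_{j\le3}\frac{w_jy_j^2}{\lambda_j}+\frac{w_4y_4^2}\omega.$$
From $y_1=y_0-a$, $y_2=y_0-a-p$ and $y_3=y_0-r+4p$, we get $w_jy_j^2=O(Q/\nu)$ for $j\le3$. From $y_4=(p+\beta(r-4p))/\eta-b$ and $w_4/\eta^2\le w_3$, we get $w_4y_4^2=O(Q)$. Since $\nu\le\omega$, it follows that $\|x\|^2=O(Q/\nu)$. ∎

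In the next two lemmas, $x^0\in\mathcal U$, and we measure $x$, $\nabla F$, $D$, the $y_j$ and $s,a,p,z,r,b$ in units of $s^0=s(x^0)$. This leaves the recursion unchanged and gives $s=1-\nu(y_0-y_0^0)$. Let $\mathcal W$ be the region
$$|a-1|,\ |p-1|,\ |r-1|\le10\delta,\qquad|b|\le2,\qquad0\le y_0-y_0^0\le1.$$
Put $(q_0,q_1,q_2,q_3)=(1,a,p,r)$. We say that group $j$ is *on* if $|b|\le q_j-\eta$, and *off* if $|b|\ge q_j+\eta$. It may be neither.

For any quantity $f$, write $\dot f=(f^{k+1}-f^k)/h_k$. Let $u_j$ be the mean of $\dot x_i$ over $I_j$, and let $u_4=\sigma\dot x_N$.

**Lemma 9.** *If $x^0,\dots,x^k\in\mathcal W$, the following hold at iteration $k$.*

*(a) For $i\in I_j$, $d_i=q_j+O(\eta^2)$. If $i$ is selected, then $\dot x_i=q_j+O(\eta^2)$.*

*(b) For $j\le3$, $0\le u_j\le q_j+\eta$. If group $j$ is on, all its variables are selected and $u_j\ge q_j-\eta$. If it is off, $u_j=0$.*

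*(c) $|u_4|\le3$, and $bu_4\ge0$ if $|b|\ge1/2$.*

*(d) $D^{k+1}\le\max\{D^k,\eta^2/2\}$. If $|b|\le1/2$, then $D^{k+1}\le\max\{(1-h_k\omega/4)D^k,\eta^2/2\}$.*

*Proof.* By induction on $k$, using (d), we may assume $D^k\le\eta^2$. Let $B=w_4b/\eta$. Differentiating (7) gives $d_N=b/\sigma$ and, for $i\in I_j$, $d_i=\phi_j/w_j+\omega_j(\bar x_j-x_i)$, where
$$\begin{aligned}\phi_0&=w_0s-w_1a-w_3r-\beta B,&\phi_1&=w_1a-w_2p-4w_3r-B,\\ \phi_2&=w_2p+4w_3r+B,&\phi_3&=w_3r+\beta B.\end{aligned}$$
Hence $d_i=q_j+O(\eta^2)$.

We now use induction along the processing order. Suppose that the variables already processed satisfy $|\dot x_i|\le2$ for $i<N$ and $|\sigma\dot x_N|\le3$. Then each of $s,a,p,r,b$ and $\bar x_j-x_i$ differs between $x^k$ and the next evaluation point by $O(h_k/\eta)=O(\eta^3)$. The next selected variable therefore satisfies
$$\dot x_i=d_i+O(\eta^3)\ \ \text{if }i<N,\qquad\sigma\dot x_N=b+O(\eta^3)\ \ \text{if }i=N.\tag{9}$$
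This closes the induction and proves (a) and (c).

The selection threshold is $\max\{|b|,\sigma\max_jq_j\}+O(\eta^2)$, and the score of $i\in I_j$ is $q_j+O(\eta^2)$. Moreover, $\sigma\max_jq_j\le1-90\delta$, while $q_j\ge1-10\delta$. This proves (b).

For (d), take $i,i'\in I_j$ with $e\triangleq d_i-d_{i'}=\omega_j(x_{i'}-x_i)\ge0$. The next value of $e$ is $e-h_k\omega_j(\dot x_i-\dot x_{i'})$, which differs from $e$ by at most $4\eta^5$. If $e<\eta^2/4$, its modulus is therefore at most $\eta^2/2$.

If $e\ge\eta^2/4$, then $i$ has a larger score than $i'$, so it is selected whenever $i'$ is. By (9), $\dot x_i\ge\dot x_{i'}$, and $\dot x_i-\dot x_{i'}\ge e/2$ if both are selected. When $|b|\le1/2$, all groups are on. Both claims in (d) follow. ∎

**Lemma 10 (one cycle).** *Either all iterates lie in $\mathcal W$, or there is $k_*$ such that $x^0,\dots,x^{k_*}\in\mathcal W$, $x^{k_*}\in\mathcal U$ and $t_{k_*}\ge1/\omega$.*

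*Proof.* We have
$$\dot a=3u_0-u_1,\quad\dot p=u_1-\lambda u_2,\quad\dot z=3u_0-u_3,\quad\dot b=\frac{\dot p+\beta\dot z}\eta-\omega u_4.\tag{10}$$
In $\mathcal W$, the first three rates have modulus at most $4$, and $|\dot b|\le2/\eta$. Thus each of $y_0,a,p,z,r,b$ changes by at most $\eta^2$ per iteration. Also, $z=r-4p$ stays in an interval of length at most $1$.

We argue by induction on $k$ through five stages. The estimates below keep
$$|a-1|,\ |p-1|,\ |r-1|\le9\delta,\qquad|b|\le3/2,\qquad y_0-y_0^0\le5\delta.$$
So the next iterate always lies in $\mathcal W$, and Lemma 9 continues to apply. If some stage never ends, the first alternative of the lemma holds.

We use three consequences of (10) and Lemma 9.

**(F1)** Let $\ell=p+\beta z=\eta(b+y_4)$. Over consecutive iterations with $b\le-1/2$, $y_4$ does not increase, so $\ell$ rises by at most $4\eta$. Over consecutive iterations with $b\ge1/2$, $\ell$ falls by at most $4\eta$. Over any period of duration $t$, $\ell$ changes by at most $\eta(4+3\omega t)$.

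**(F2)** If group 0 is on, then $\dot y_0,\dot a,\dot z\in[1.5,3.1]$. So $a$ can decrease only if group 0 is not on and group 1 is not off, which forces $a>1-2\eta$. Hence $a\ge1-3\eta$ throughout. Similarly, $z$ can decrease only if $r>1-2\eta$. All stages will have $p\le1+1.6\delta$, so $z$ never decreases to a value below $-3-7\delta$.

**(F3)** If group 2 is on, then $\dot\ell\le a-\lambda p+4\beta$. If in addition $\lambda p-a\ge6\beta$, then $\dot b\le-\beta^{-2}$. In the same way, if group 1 is on, and either $a-\lambda p\ge6\beta$ or group 2 is off, then $\dot b\ge\beta^{-2}$.

We also use four barriers. Each has the form $f\le2\eta$, where $f$ changes by less than $\eta$ per iteration. Such an inequality persists if $f$ does not increase whenever $\eta\le f\le2\eta$. We check this condition in each case.

**(B1)** *$b+p\le2\eta$ persists while $\lambda p-a\ge6\beta$.* In the critical range, group 2 is on and (F3) applies.

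**(B2)** *$-b\le\max\{p,r\}+2\eta$ always persists, and $-b\le p+2\eta$ persists while $\dot z\ge0$.* In the critical range of the first inequality, groups 2 and 3 are off. In that of the second, group 2 is off. In both cases $\dot p,\dot z\ge0$ and $u_4\le0$, so $\dot r,\dot b\ge0$.

**(B3)** *$b\le a+2\eta$ persists while group 0 is off.* In the critical range group 1 is also off, so $\dot a=0$, $\dot\ell\le0$ and $u_4\ge0$.

**(B4)** *$b\ge a-2\eta$ persists while group 2 is off.* In the critical range, group 1 is on and (F3) applies.

*Stage 1 (draining), until $p\le1+3\eta$.* Initially $|b+p|<2\eta$. As long as $b+p\le2\eta$ and $p>1+3\eta$, group 0 is off, so $a$ and $z$ do not increase. Then $\lambda p-a\ge\delta/2$, and (B1) maintains $b+p\le2\eta$. By (F1),
$$p\le p^0+2\beta.\tag{11}$$
At the end of the stage, $r=z+4p\le1-\delta/4+12\eta<p$. The first part of (B2) then gives $|b+p|\le2\eta$.

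*Stage 2 (release), until $p\le1-20\eta$.* Let $Y\ge0$ be the increase of $y_0$ during this stage. We claim that $z$ has also increased by $Y$, and that
$$|b+p|\le2\eta,\qquad p\le1+7\eta,\qquad Y\le28\beta^2.$$
Suppose this holds at the current iterate. Then $r\le1-\delta/4+O(\beta^2)$, so group 3 is off and $\dot z=\dot y_0\ge0$. Also $a\le1+3\delta/2+Y$, so $\lambda p-a\ge6\beta$. Thus (B1) and (B2) preserve the first inequality. At the next iterate, (F1) gives $p+\beta Y\le1+7\eta$, while $p\ge1-21\eta$. This gives the other two.

*Stage 3 (filling), until $b>1-\eta$.* Consider first the part of the stage with elapsed time at most $1$. We claim that
$$1-2\beta\le p\le1-15\eta,\qquad-b\le p+2\eta.$$
These inequalities imply that group 0 is on, so $z$ increases. By (F1), $\ell$ has changed by at most $5\eta$ since the stage began, which preserves the bounds on $p$. The second part of (B2) preserves the bound on $b$.

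By (F2), $a$ increases at a rate in $[1.5,3.1]$. While $a\le\lambda-9\beta$, (B1) keeps $b$ negative, so the stage cannot end. Once $a\ge\lambda+6\beta$, group 1 is on and (F3) ends the stage within time $3\beta^2$. Hence $a\le\lambda+O(\beta)$ throughout, and $a=\lambda+O(\beta)$ at the end.

At the start of the stage, $1-3\eta\le a\le1+3\delta/2+O(\beta^2)$. The elapsed time therefore never exceeds $1.4\delta$, so our restriction on it was harmless. A completed stage lasts at least $\delta/7$. Consequently, $y_0$ and $z$ gain at most $4.4\delta$, and $z$ gains at least $\delta/5$. By (F2), from the end of this stage on,
$$z\ge-3-7.8\delta.\tag{12}$$

*Stage 4 (transfer), until $a\le p+3\eta$.* At the start, group 2 is off. While $b\le a-\eta$, group 1 is on, so $\dot b\ge\beta^{-2}$. Hence $b-p$ increases and group 2 stays off. After time $O(\beta^2)$ we have
$$|b-a|\le\eta,\qquad a=1+2\delta+O(\beta),\qquad p=1+O(\beta).$$

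For the rest of the stage, we claim that $|b-a|\le2\eta$ and that $a+p$ is constant. Indeed, these facts and $a>p+3\eta$ give $b>p+\eta$ and $b\ge1+\delta-O(\beta)$. So groups 0 and 2 are off, which keeps $a+p$ constant, and (B3) and (B4) apply. In particular, $p$ does not decrease and $z$ does not increase. At the end of the stage, both $a$ and $p$ equal $1+\delta+O(\beta)$.

Let $t$ be the duration of the final part of the stage, in which $p\ge1+\delta/2$. There $\ell$ gains at least $\delta/2-O(\beta)\ge\delta/3$. By (F1), $\eta(4+3\omega t)\ge\delta/3$, and therefore
$$t\ge1/\omega.\tag{13}$$
If group 3 were on during all of this part, $z$ would fall by at least $t/2>1$, which is impossible in $\mathcal W$. So at some iteration of this part, $r<b+\eta\le a+3\eta$. At that iteration $z<(a+p)-5p+3\eta$. Since $z$ does not increase, at the end of the stage
$$z\le-3-\delta/2+O(\beta).\tag{14}$$

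*Stage 5 (reversal).* Let $a'$ and $p'$ be the values at the start of the stage. While $b>p-\eta$, we claim that $p\ge p'-4\eta$ and $b\le a+2\eta$. Indeed, the first inequality implies that group 0 is off. Then $a$ and $z$ do not increase, and (F1) and (B3) preserve the claim. It follows that
$$p'-4\eta\le p\le a+3\eta\le a'+3\eta,$$
so $a$ and $p$ remain $1+\delta+O(\beta)$.

Once $b\le p-\eta$, group 2 is on and $\lambda p-a\ge\delta$. By (F3), $\dot b\le-\beta^{-2}$, so $b-p$ decreases. Group 2 therefore stays on until the first index $k_*$ with $b+p<\eta$. This takes time $O(\beta^2)$, during which $y_0,a,p,z$ change by $O(\beta^2)$.

*Return to $\mathcal U$.* At $k_*$, both $a$ and $p$ equal $1+\delta+O(\beta)$, we have $|b+p|\le\eta$, and (12) and (14) hold. In Stage 5, $b$ crossed $[-1/2,1/2]$ at speed at most $2/\eta$, so it spent time at least $\eta/3$ there. By Lemma 9(d),
$$D^{k_*}\le\max\{e^{-\eta\omega/12},1/2\}\,\eta^2<(1-\nu)\eta^2.$$
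Finally, $1-\nu\le s\le1$ and $\nu\le\eta^3$. All inequalities in (8) therefore hold at $k_*$, and (13) gives $t_{k_*}\ge1/\omega$. ∎

We now return to the original units.

**Proposition 11.** *If $x^0\in\mathcal U$, then for all $k$,*
$$s^k\ge(1-\nu)^{1+\omega t_k}s^0,\qquad y_0^k-y_0^0\le(1+\omega t_k)s^0,\qquad d_i(x^k)\ge s^k/2\quad(i<N),$$
$$\sum_{l<k}h_l|S^l|\le t_k+4N(1+\omega t_k).$$

*Proof.* Apply Lemma 10 repeatedly. At most $\omega t_k$ cycles are completed by iteration $k$. During a cycle, complete or not, that starts with $s=s_*$, the variable $y_0$ increases by at most $s_*$. Hence $s\in[(1-\nu)s_*,s_*]$ during that cycle. This proves the first two bounds, and Lemma 9(a) gives the third.

By the definition of $\mathcal W$, each $y_j$ with $j\le3$ gains at most $2s_*$ in a cycle. Each selected variable in $I_j$ has $\dot x_i\ge s_*/2$. So the sum of $h_l|S^l\cap I_j|$ over the cycle is at most $4m_j$. The variable $x_N$ contributes at most $t_k$ in total. ∎

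### B. Proof of Proposition 1

Optimality in (2) gives
$$\nabla_iF(x^k)^T(\hat x_i-x_i^k)+g_i(\hat x_i)-g_i(x_i^k)\le-\tau E_i^2.$$
By A2, the convexity of the $g_i$ and $L\gamma^k\le\tau$,
$$V(x^{k+1})\le V(x^k)-\frac{\gamma^k\tau}2\sum_{i\in S^k}E_i^2.$$
The set $S^k$ contains a maximizer of $E_i$, and each omitted index has $E_i^2\le\sigma^2\max_jE_j^2$. Thus $\sum_iE_i^2\le N_\sigma\sum_{i\in S^k}E_i^2$, and
$$V(x^{k+1})\le V(x^k)-\frac{h_k}{2N_\sigma}R(x^k)^2.$$
Summing gives (a). The inequality $\|\nabla F\|^2\ge2\mu(F-F^\star)$ gives (b). ∎

### C. Proof of Theorems 2 and 6

After multiplying $F$ by a constant and dividing the step-sizes by it, we may assume $L=L_0$. Use (7) with $\nu=K\mu$. This is admissible, because
$$\mu\le\frac{L_0}{\sigma^2N}=2\eta^8\omega.$$
By Lemma 8, the Hessian has constant diagonal and spectrum in $[\mu,L_0]$.

The gap $F-F^\star$ is the sum of $w_0s^2/(2\nu)$ and the other nonnegative squares in (7). On $\mathcal U$ these other terms total $O(\eta^3N+\eta^4N/\omega)s^2$, whereas $w_0/(2\nu)\ge N/(12\eta^2\omega)$. Hence
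$$F(x^0)-F^\star\le\frac32\cdot\frac{w_0(s^0)^2}{2\nu},\qquad F(x^k)-F^\star\ge\frac{w_0(s^k)^2}{2\nu}.\tag{15}$$
By Proposition 11, the ratio of the two gaps is at least
$$\tfrac23(1-\nu)^{2+2\omega t_k}\ge\tfrac12e^{-3\nu\omega t_k}.$$
Since $\nu\omega=K\eta^{-12}\mu/(\sigma^2N)$, this proves (4). The last bound of Proposition 11, with $N\omega=\eta^{-12}\sigma^{-2}$, proves (5). ∎

### D. Proof of Theorem 3

Take $\bar\sigma=\sigma$, and use (7) in dimension $\lceil N/2\rceil$ with $\nu=\eta^2\omega$. Add $m=\lfloor N/2\rfloor$ variables, uncoupled from the others, with Hessian $L_0\Pi+\omega'(I-\Pi)$ and minimizer $0$, where $\Pi=\mathbf 1\mathbf 1^T/m$. Since $L_0/m=O(\eta^8\omega)$, some $\omega'\in[\omega/2,2\omega]$ makes the new diagonal entries equal to $\omega$.

Dividing the objective by $\omega$ gives a Hessian with unit diagonal, smallest eigenvalue $\mu\ge\eta^2/K$, and largest eigenvalue at most its trace $N$. Each method in (a) then decreases $F$ by at least $\|\nabla F\|^2/(2N)\ge(\mu/N)(F-F^\star)$ per iteration. This proves (a).

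Statement (b) is invariant under scaling, so we prove it before the division. Start the original variables at a point of $\mathcal U$ with $s^0=1$, and let $\Delta_0$ be their optimality gap. Give the added variables a common value such that their gap is $2\varepsilon\Delta_0$. Their common partial derivative $\chi>0$ satisfies $m\chi^2/(2L_0)=2\varepsilon\Delta_0$. By (15) and $\varepsilon\le N^{-2}$,
$$\chi^2\le C_1\varepsilon N\le C_1\sqrt\varepsilon,$$
where $C_1$ depends only on $\sigma$. The target gap is $\varepsilon(1+2\varepsilon)\Delta_0<2\varepsilon\Delta_0$.

The added variables are always selected together, and each selection multiplies their partial derivatives by $1-hL_0$. If $h\ge2/L_0$, their gap never decreases and the target is never reached.

If $h<2/L_0$, their partial derivatives never exceed $\chi$ in modulus. By Proposition 11, they do not affect the threshold while $s^k\ge2\chi$. Until that fails, the original variables evolve as if they were alone, and $s^k\ge\frac12e^{-2\nu\omega t_k}$. So, for large $N$, at every $k$ with $t_k\le\log(1/\varepsilon)/(16\nu\omega)$ we have
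$$s^k\ge\varepsilon^{1/8}/2\ge2\chi.$$
By (15), the gap is then at least $\varepsilon^{1/4}\Delta_0/6>2\varepsilon\Delta_0$. Since $t_k\le k$ and $\nu\omega=\eta^2\omega^2\le C_2/N^2$, with $C_2$ depending only on $\sigma$, this proves (b). ∎

### E. Proof of Theorem 4

Use (7) with $\nu=0$, so that $s\equiv1$. For a parameter $T\ge2$, add the term $\frac{w_0}2\max\{y_0-T,0\}^2$. The resulting function is convex and coercive, and its gradient has Lipschitz constant at most $K+3\le L_0$.

Choose $x^0\in\mathcal U$ constant on each group, with $y_0^0=0$. Its optimality gap is at most
$$w_0(T+\tfrac12)+O(\eta^3N)\le NT\triangleq\Delta_0.$$
By Proposition 11, the iterates for (7) satisfy $y_0^k\le T$ whenever $t_k\le T/(2\omega)$. Up to that time the added term has no effect, and
$$\|\nabla F(x^k)\|^2\ge(N-1)/4>N/5\triangleq\varepsilon_0^2.$$
Moreover, $T/(2\omega)=\eta^{12}\sigma^2N\Delta_0/(10\varepsilon_0^2)$.

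Choose $T=L\Delta/(5L_0\varepsilon^2)$, which is at least $2$ for large $C$. Rescale the variables and the objective so that $(L_0,\varepsilon_0)$ becomes $(L,\varepsilon)$. The quantities $Lh_k$ and $L\Delta/\varepsilon^2$ are invariant under this rescaling, so $\Delta_0$ becomes $\Delta$ and the claim follows. ∎

### F. Proof of Theorem 5

The notation in this subsection is independent of Example #2. Scale so that $L=1$ and $\mu\le1/4$.

If $\sigma^2N<774$, take $F=\mu\|x\|^2/2$ and start at a coordinate vector. Then $F(x^k)=(1-\mu)^{2k}F(x^0)\ge e^{-4\mu k}F(x^0)$. This suffices, since $N_\sigma\le775$.

Otherwise, let $m=\lceil256/\sigma^2\rceil$ and $n=\lfloor N/(m+1)\rfloor$. Then $n\ge3$ and $n\ge N_\sigma/400$. Form $n$ cells of $m+1$ variables each, indexed modulo $n$. Any remaining variables are uncoupled, have curvature $\mu$ and start at their optimum.

Choose $\psi\ge1$ with $15/16<\sigma\psi\le1$. In $\mathbb R^{m+1}$, let
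$$u=(1,\dots,1,0),\qquad v=(1,\dots,1,\psi),\qquad e=v-\tfrac{15}{16}u,\qquad J=e^Tv.$$
Since $\psi^2\le m/256$, we have $\|e\|^2\le m/128$ and $m/16\le J\le m/8$. For $\varrho\in[0,1]$, put $\xi=\varrho J/((1-\mu)m)\le1/6$. By continuity, some $\varrho\in(0,1)$ satisfies
$$\varrho^n+\tfrac{16}{15}\mu\varrho\xi=1-\mu,\tag{16}$$
and then $\varrho^n\ge1-2\mu$.

Let $W_j$ equal $-\xi u$ in cell $j$, $e$ in cell $j+1$, and zero elsewhere. Define $F(x)=\frac12x^THx$, with
$$H=\mu I+\frac{1-\mu}J\sum_jW_jW_j^T.$$
Then $H\succeq\mu I$, and
$$\|H\|\le\mu+\frac{2(1-\mu)}J(\|e\|^2+\xi^2m)\le\tfrac14+2\big(\tfrac18+\tfrac16\big)<1.$$

Choose $x^0$ so that $\nabla F(x^0)$ equals

- $v$ in cell $0$;
- $\frac{15}{16}\varrho^ju$ in cell $j$, for $1\le j\le n-2$;
- $\big(\frac{15}{16}\varrho^{n-1}-(1-\mu)\xi\big)u$ in cell $n-1$.

The threshold is $\sigma\psi\in(15/16,1]$, so exactly cell $0$ is selected. Let $v_0$ denote $v$ placed in that cell. The iteration subtracts from the gradient the vector
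$$Hv_0=\mu v_0+(1-\mu)W_{n-1}-\varrho W_0.$$
The new gradient is $\varrho v$ in cell $1$ and $\frac{15}{16}\varrho^ju$ in cell $j$ for $2\le j\le n-1$. In cell $0$ it is $\big(\frac{15}{16}(1-\mu)-\varrho\xi\big)u$. By (16), this is $\varrho$ times the old gradient in cell $n-1$.

Thus one iteration shifts the gradient by one cell and multiplies it by $\varrho$. Since $H$ commutes with the shift, the same happens at every iteration. Therefore
$$F(x^k)=\varrho^{2k}F(x^0)\ge e^{-8\mu k/n}F(x^0),$$
and the claim follows from $n\ge N_\sigma/400$. ∎

### G. Proof of Corollary 7

Take $F$ as in Appendix C and $x^0\in\mathcal U$ with $s^0=1$ and $p^0=1+5\delta/4$. Change variables to $\tilde x_i=x_i-x_i^0$ for $i<N$ and $\tilde x_N=x_N^0-x_N$. We first show that all iterates of (3), and their exact best responses for $F$, are nonnegative in these variables.

For $i<N$ this follows from $d_i>0$. For the last variable, the best response corresponds to the value $y_4+\omega b/(\tau+\omega)$, which lies between $y_4$ and $y_4+b$. It therefore suffices to show that both of these are at most $y_4^0$.

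In Stage 1 of the first cycle, this holds because $b<0$ and $y_4$ does not increase. At all later iterations, the proof of Lemma 10, including (11) for later cycles, gives $p\le1+\delta+O(\beta)$. Both numbers are then at most $(1+\delta+O(\beta))/\eta$. This is less than $y_4^0=(1+5\delta/4+O(\beta))/\eta$.

The minimizer of $F$ is also nonnegative in the new variables. Indeed, by Proposition 1 it is the limit of the iterates with $h_k\equiv1/L$.

Let $A$ be a square matrix such that $2A^TA$ is the Hessian of $F$ in $\tilde x$. It is invertible, and its columns have equal norms. For any $c>0$ we can choose $f$ so that
$$\|A\tilde x-f\|^2+c\mathbf 1^T\tilde x=F+\text{const}.$$
Then $V(\tilde x)=\|A\tilde x-f\|^2+c\|\tilde x\|_1$ is at least $F+\text{const}$ everywhere, with equality on the nonnegative orthant. Consequently, $V$ and $F$ have the same minimizer and the same best responses along the iterates. Algorithm 1 generates the same sequence for both, and $V-V^\star=F-F^\star$ along it. Theorem 2 completes the proof. ∎
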